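# Exact projection onto the perfect phylogeny model in less time than sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** To score a candidate tree under the *Perfect Phylogeny Model* (PPM), one projects the measured mutation frequencies onto the polytope of frequencies that the tree allows. Ray *et al.* (2019) compute this weighted least-squares projection exactly in $O(q^2)$ steps on a tree with $q$ nodes. Their method lists the breakpoints of a piecewise linear function in order, so no implementation of it can be faster than sorting.

**Results:** We compute the same projection exactly in $q\cdot 2^{O(\log^* q)}$ expected steps and $O(q)$ memory, where $\log^*$ is the iterated logarithm. The bound holds for every tree, all positive weights and all data. It is $o(q\log q)$, and even $o(q\log\cdots\log q)$ for any fixed number of logarithms. It also holds for every nonnegativity-constrained quadratic program whose matrix is a symmetric M-matrix supported on a forest.

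## 1 Introduction

Bulk sequencing measures how frequent each mutation is in a mixed population of cells. Under the PPM, each mutation arises once and is inherited by all descendants. The frequency of a mutation is then at least the total frequency of its children in the evolutionary tree. Measurements are noisy, so a tree is scored by the distance from the measurements to the nearest vector that obeys these inequalities. A search over trees solves this problem once for every tree and every sample.

The main theorem of Ray *et al.* (2019, Theorem 3.4) solves it in $O(q^2)$ steps and $O(q)$ memory. Their algorithm decreases a dual parameter and visits, in order, the values at which constraints become active. On a star with unit weights and distinct leaf frequencies in $(0,1/q)$, all the leaves become active, in decreasing order of frequency. Any implementation therefore sorts, and needs $\Omega(q\log q)$ comparisons.

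The projection itself depends only on which constraints are active in the end. We show how to find these without finding their order. Our algorithm (Theorem 3.10) has the following properties.

**1.** It takes $q\cdot 2^{O(\log^* q)}$ expected steps, which is within a factor $2^{O(\log^* q)}$ of the time needed to read the input. The expectation is only over the algorithm's own random choices.

**2.** Its output is always exact, and it uses $O(q)$ memory. It allows arbitrary positive weights, ties in the data, and missing observations.

**3.** Whatever its random choices are, it stops within $q(\log q)^{O(1)}$ steps.

We cut the tree into small clusters. Each cluster runs a randomized search that compares entries of the unknown solution with numbers of its own choosing. A single such comparison depends on the whole tree. The main observation is that, when every cluster has a comparison pending, a maximum principle decides at least one pending comparison, and a data structure finds it in polylogarithmic time.

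## 2 Background and Related Work

Jia *et al.* (2018) gave an exact $O(q^2)$ algorithm for equal weights, and Ray *et al.* (2019) extended it to general weights and missing observations. Schmidt and Raphael (2024) treat the $\ell_1$ loss. Schmidt *et al.* (2025) treat separable convex losses by dynamic programming on the dual. Their guarantee for the squared loss depends on the shape of the tree, and is roughly $q^{3/2}$ on random trees. The statistical behavior of projections of this type is studied by Chatterjee and Lafferty (2018) and Wang (2026).

Quadratic bounds are also known for more general problems, namely quadratic flows in series-parallel networks (Tamir, 1993) and box-constrained quadratic programs on forests (Del Pia and Khajavirad, 2026). Dynamic programs on trees can often be accelerated by keeping their value functions in search trees. Agarwal *et al.* (2010) obtain $O(q\log q)$ in this way for Lipschitz isotonic regression. Chen *et al.* (2021) use a related elimination in their near-linear, high-accuracy solver for flow diffusion, an obstacle problem like the one in Section 3.1. We therefore do not claim near-linear time alone as new, and we take $q\log q$ as the bound to beat. Linear time is classical on a path, by pooling adjacent violators, and on a star (Brucker, 1984). We know of no earlier $o(q\log q)$ bound for the PPM projection on general trees.

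We use several known ideas. The monotonicity of complementarity problems with M-matrices is standard (Cottle *et al.*, 1992). The search inside a cluster adapts randomized selection (Hoare, 1961) and the prune-and-search method of Megiddo (1983) and Dyer (1984). Our rule for deciding a comparison is inspired by the minimizer-cut property of M-convex functions (Shioura, 1998). The partition into clusters follows Frederickson (1985). The data structure combines heavy paths (Sleator and Tarjan, 1983), dynamic envelopes (Overmars and van Leeuwen, 1981), path copying (Driscoll *et al.*, 1989), and lazily applied affine maps (Agarwal *et al.*, 2010).

## 3 Materials and Methods

Let $T$ be a rooted tree with $q$ nodes. Let $U_{ij}=1$ if $i=j$ or $i$ is an ancestor of $j$, and let $U_{ij}=0$ otherwise. Samples can be treated separately, so we consider one vector $\hat F\in\mathbb R^q$ of measurements. Given a positive diagonal matrix $D$, the cost of $T$ is

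$$\mathcal C(U;\hat F)=\min_{M,F\in\mathbb R^q}\|D(\hat F-F)\|^2\quad\text{subject to } F=UM,\ M\ge 0,\ \mathbf 1^\top M=1. \tag{1}$$

With missing observations, the last constraint may become $\mathbf 1^\top M\le1$ (Ray *et al.*, 2019, Theorem 3.2), and in that case we allow $T$ to be a forest. "Problem (1)" refers to both versions.

A *step* is an exact arithmetic operation, a comparison, a memory access, or a uniform draw from a list. Memory is counted in stored numbers. Inequalities between vectors or matrices are entrywise. All proofs are in the supplementary material.

An *M-matrix* is a square matrix with nonpositive off-diagonal entries and a nonnegative inverse. We use the following standard facts (Berman and Plemmons, 1994, Chapter 6).

- **(M1)** A symmetric matrix with nonpositive off-diagonal entries is an M-matrix if and only if it is positive definite. Principal submatrices and Schur complements of M-matrices are M-matrices.
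- **(M2)** If $A$ is an M-matrix, $A\le A'$, and $A'$ has nonpositive off-diagonal entries, then $A'$ is an M-matrix and $A'^{-1}\le A^{-1}$. In particular, $(A_{PP})^{-1}\le(A^{-1})_{PP}$ for every index set $P$.
- **(M3)** If $A$ is an M-matrix and $(Ad)_i\le0$ whenever $d_i>0$, then $d\le0$. Indeed, on $P=\{i:d_i>0\}$ we have $A_{PP}d_P\le0$, so $P$ is empty.

### 3.1 An obstacle problem on a forest

Let $Q$ be a symmetric M-matrix whose nonzero off-diagonal entries form a forest on $n$ nodes. Let $b\in\mathbb R^n$, and let $S$ be a set of *constrained* nodes. Consider

$$\min_{z\in\mathbb R^n}\ \tfrac12 z^\top Qz-b^\top z\quad\text{subject to } z_i\ge0\text{ for } i\in S. \tag{2}$$

**Lemma 3.1.** *Problem (1) reduces in $O(q)$ steps to an instance of (2) with at most $q$ nodes.*

The *residual* of $z$ is $\mu=Qz-b$. An unconstrained node $i$ is *balanced* if $\mu_i=0$. A constrained node is balanced if $z_i\ge0$, $\mu_i\ge0$ and $z_i\mu_i=0$. The solution $z^*$ of (2), with residual $\mu^*$, is the unique vector that balances all nodes.

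On the support $P$ of $z^*$ we have $Q_{PP}z^*_P=b_P$. By (M2), all entries of $z^*$ thus lie in $[-R,R]$, where $R=1+\max_i(Q^{-1}|b|)_i$. Gaussian elimination from the leaves computes $R$ in $O(n)$ steps.

The *boundary* of a node set $I$ consists of its neighbors outside $I$. A *state on $I$* assigns values to $I$ and its boundary so that all nodes of $I$ are balanced. Any real boundary values determine a unique state, and finding it is an instance of (2) of size $|I|$. We call such a computation a *solve*. Our algorithm performs solves recursively.

**Lemma 3.2.** *The state on $I$ is a continuous, piecewise affine function of the boundary values. If two states satisfy $z\le z'$ on the boundary, then $z\le z'$ and $\mu\ge\mu'$ on $I$.*

Now fix all boundary values except one, $z_a=x$, and write $z(x)$ and $\mu(x)$ for the state and its residual. A constrained node $i\in I$ is *undecided on* $[\ell,h]$ if $\mu_i(\ell)>0$ and $z_i(h)>0$. If it is not undecided, then by Lemma 3.2 either $\mu_i$ or $z_i$ vanishes on all of $[\ell,h]$.

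**Lemma 3.3.** *An undecided node $i$ has a* critical value *$\tau_i\in(\ell,h)$ such that $z_i(x)=0$ for $x\le\tau_i$ and $\mu_i(x)=0$ for $x\ge\tau_i$. For a given $i$, it can be computed with $O(|I|)$ steps and solves of total size at most $|I|$.*

We aim to give every constrained node a correct *label*: *free*, meaning $\mu^*_i=0$, or *zero*, meaning $z^*_i=0$. If both hold, either label will do. Once all labels are known, $z^*$ solves a linear system on a forest.

Suppose that $I$ has at most two boundary nodes. To *reduce* $I$, we delete its nodes labeled zero and drop the constraints of those labeled free. Then, while $I$ has an unconstrained node $j$ of degree at most two, we solve $\mu_j=0$ for $z_j$ and substitute the result into the rows of its neighbors.

Reduction takes $O(|I|)$ steps and gives another instance of (2). Any state that agrees with the labels keeps its values and residuals at the remaining nodes. If $r$ constrained nodes remain in $I$, then

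$$|I|\le 2r. \tag{3}$$

Indeed, the forest on $I$ and its boundary has at most $r+2$ leaves, and hence at most $r$ nodes of degree three or more.

### 3.2 Clusters and tests

**Lemma 3.4.** *Let $k\ge1$. In $O(n)$ steps, after adding isolated dummy nodes, we can choose $m=O(1+n/k)$ nodes, called* junctions, *and a rooted tree on them, called the* skeleton, *with the following properties. The other nodes are partitioned into possibly empty* clusters, *one for each skeleton edge $uv$. The cluster of $uv$ has at most $2k$ nodes, and its boundary lies in $\{u,v\}$. Junctions that are adjacent in the forest are adjacent in the skeleton.*

Clusters are reduced as the algorithm runs, and $Q$ and $b$ always denote the current instance. Junctions are never removed.

The *spine* of a cluster $I$ is the path from $u$ to $v$ through $I$, including its ends. If there is no such path, the spine consists of $u$ and $v$ alone.

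A *test* is a pair $(w,p)$, where $w$ is on the spine and $p$ is a number, with $p\ge0$ if $w\in I\cap S$. An *answer* is any true statement of one of the following two kinds.

- *Above:* $z_w^*\ge p$, and also $\mu^*_w=0$ if $w\in I$.
- *Below:* $z_w^*\le p$.

**Lemma 3.5.** *Consider a reduced cluster $I$ with $r\ge1$ constrained nodes. There is a randomized procedure, called a* round, *that makes at most four tests, one at a time. It uses $O(r)$ steps, and solves on subsets of $I$ of total size $O(r)$. It labels at least one constrained node, and all its labels are correct. With probability at least $1/2$, its draws are such that it labels at least $r/64$ nodes whichever answers it receives.*

Section 6 describes a round. Each cluster alternates rounds and reductions until it is empty, and pauses whenever it needs an answer. We may thus assume that every nonempty cluster has exactly one pending test.

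### 3.3 Answering the tests

Suppose that the cluster $I$ of the edge $uv$ has the pending test $(w,p)$. We divide it into *arms*.

- If $w\in I$, the components of $I\setminus\{w\}$ adjacent to $u$ form the arm $I_u$, and the other components form the arm $I_v$.
- If $w$ is a junction, all of $I$ is one arm $I_a$, where $a$ is the other junction.

In both cases, the boundary of an arm $I_a$ lies in $B=\{a,w\}$.

While the test is pending, each arm searches for the labels that would be right for the boundary values $z_a=z_a^*$ and $z_w=p$. It works on a private copy of itself with $z_w=p$. It keeps an interval $[\ell,h]$ that contains $z^*_a$, initially $[-R,R]$, and repeats the following.

1. In the copy, label all constrained nodes that are not undecided on $[\ell,h]$, and reduce. If no constrained node remains, stop. The arm is then *settled*.
2. Draw an undecided node uniformly, compute its critical value $\tau$, and wait to be told that $z_a^*\ge\tau$ or that $z^*_a\le\tau$. Replace $\ell$ or $h$, respectively, by $\tau$.

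We call each open comparison a *pin*, and write it as a pair $\pi=(i_\pi,p_\pi)$ of a node and a value. There are $O(m)$ pins, of three types:

- $(u,0)$ for each constrained junction $u$ that has no label yet;
- $(w,p)$ for each pending test;
- $(a,\tau)$ for each unsettled arm.

We now replace the arms by affine models. Let $z(x,x')$ be the state on an arm with $z_a=x$ and $z_w=x'$. The arm's contribution to rows $a$ and $w$ of $Qz$ is

$$J(x,x')=Q_{B,I_a}\,z_{I_a}(x,x')\in\mathbb R^2 .$$

Let $G=Q_{B,I_a}(Q_{I_a,I_a})^{-1}Q_{I_a,B}\ge0$, with columns $G_a$ and $G_w$. This matrix is computed once per test, from the arm itself and not from its reduced copy. The copy gives $J(x,p)$ for $x\in[\ell,h]$, provided that we record what its reductions add to rows $a$ and $w$. For a settled arm, this record is an affine formula $J(x,p)=J_0-gx$. Define

$$\hat J(x,x')=\begin{cases}J(\tau,p)-G_a(x-\tau)-G_w(x'-p)&\text{if the arm has the pin }(a,\tau),\\ J_0-gx-G_w(x'-p)&\text{if the arm is settled.}\end{cases} \tag{4}$$

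Let $K$ consist of the junctions and the nodes of the pending tests. We view $K$ as a rooted tree, namely the skeleton with $uv$ subdivided by $w$ whenever $w\in I$. The *coarse system* $Ay=c$ on $K$ is defined by

$$Ay-c=Q_{KK}\,y-b_K+\sum_{\text{arms}}\hat J(y_a,y_w), \tag{5}$$

where each summand is placed in rows $a$ and $w$. There is one exception: if a junction $u$ is labeled zero, its equation is $Q_{uu}y_u=0$. The nonzero off-diagonal entries of $A$ lie on edges of $K$. In general, $A$ is not symmetric.

The coarse system may be a poor approximation of (2). What we use is that every error term is attached to a pin and has a nonnegative coefficient.

**Lemma 3.6.** *The matrix $A$ is an M-matrix, and there are vectors $\varepsilon_\pi\ge0$ and $\nu\ge0$ such that*

$$Az^*_K-c+\sum_\pi\varepsilon_\pi\,(z^*_{i_\pi}-p_\pi)=\nu. \tag{6}$$

*They have the following properties.*

1. *The matrix $\tilde A$ obtained by adding each $\varepsilon_\pi$ to column $i_\pi$ of $A$ is an M-matrix.*
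2. *We have $\nu_i=\mu_i^*$, except that $\nu_i=0$ at junctions labeled zero.*
3. *If $\nu_i>0$, then $z^*_i=0$ and $i$ carries a pin of nonnegative value.*

Write $\bar\jmath$ for the parent of $j$, and $K_j$ for the subtree of $K$ rooted at $j$. Call $j$ *closed* if it is the root or if $A_{j\bar\jmath}=0$. For a closed $j$, the rows of $A$ in $K_j$ involve only variables in $K_j$.

**Definition 3.7.** *A* lower certificate *for a pin $(i,p)$ consists of a closed node $\rho$ with $i\in K_\rho$ and a vector $y$ on $K_\rho$ with $y_i=p$, such that*

$$(Ay)_j\le c_j\ \text{ for all } j\in K_\rho,\qquad y_{i_\pi}\le p_\pi\ \text{ for all pins $\pi$ in } K_\rho .$$

*An* upper certificate *is defined by reversing both inequalities.*

**Lemma 3.8.** *A lower certificate for $(i,p)$ implies $z^*_i\ge p$, and also $\nu_i=0$ if $p\ge0$. An upper certificate implies $z_i^*\le p$.*

A certificate therefore labels a junction, answers a test, or advances an arm, according to the type of the pin.

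An *update* changes $O(1)$ entries of $A$ and $c$, and inserts or deletes $O(1)$ pins and subdividing nodes, leaving $A$ an M-matrix.

**Lemma 3.9.** *Whenever there is a pin, some pin has a certificate. There is a data structure that reports such a pin, together with the kind of its certificate, in $O(\log^4m)$ amortized steps. It handles an update within the same bound. It is built in $O(m\log^4m)$ steps and uses $O(m\log m)$ memory.*

### 3.4 Algorithm to compute the cost of a tree

Algorithm 1 puts these parts together. The threshold $n_0$ is a sufficiently large constant. Each cluster creates $O(\log^2k)$ pins in expectation, so the choice of $k$ in **line 2** makes the total cost of the data structure linear. The solves of a cluster shrink geometrically, so their expected total size is $O(k)$. Each level of recursion thus costs a constant factor, while the size drops from $n$ to $O(\log^5n)$.

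---

**Algorithm 1** Solve (input: $Q,b,S$; output: $z^*$)

1: **if** $n\le n_0$ **then** try all labelings and **return** the vector that balances all nodes

2: Compute $R$, set $k=\lceil\log_2^5n\rceil$, and apply Lemma 3.4

3: Reduce each cluster, and run it until it is empty or has a pending test

4: Start all arms, and build the coarse system and the data structure

5: **while** there is a pin **do**

6: &emsp; Obtain a pin with a certificate, and remove this pin

7: &emsp; **if** it is a junction's pin **then** label the junction free (lower certificate) or zero (upper certificate)

8: &emsp; **if** it is an arm's pin **then** run the arm until it is settled or has a new pin

9: &emsp; **if** it is a test **then** discard the cluster's arms and their pins, run the cluster until it is empty or has a new test, and start any new arms

10: &emsp; Update the coarse system and the data structure

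11: **end while**

12: In the original instance, impose $z_i=0$ at nodes labeled zero and $\mu_i=0$ elsewhere, and **return** the solution

---

**Theorem 3.10.** *Algorithm 1 always returns the exact solution of (2), using $O(n)$ memory. On every input it takes $n\cdot2^{O(\log^*n)}$ steps in expectation, and $n(\log n)^{O(1)}$ steps for every outcome of its random choices. Consequently, the minimizers $M^*,F^*$ of (1) and the cost $\mathcal C(U;\hat F)$ can be computed exactly in $q\cdot2^{O(\log^*q)}$ expected steps and $O(q)$ memory.*

## 4 Discussion and Future Work

Theorem 3.10 shows that scoring a tree under the PPM is asymptotically easier than sorting its measurements. Since it is proved for problem (2), it also covers other obstacle problems on forests.

The result concerns arithmetic complexity, as does the theorem that it improves. We have not analyzed bit lengths or rounding errors, and we report no experiments. The constants are large, and we expect no gain on the trees with about ten nodes that arise in exhaustive searches.

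**Future work:** We have not obtained $O(q)$. The remaining factor comes from the constant lost at each of the $O(\log^*q)$ levels of recursion. It is also open whether a deterministic algorithm can match our expected bound. Randomness is used only to choose critical values, and pairs of them, of roughly middle rank.

# Supplementary material

## 5 Analysis of Algorithm 1

We derive Theorem 3.10 from the lemmas of Section 3. Lemma 3.5 is proved in Section 6, Lemma 3.9 in Section 7, and the other lemmas in Section 8.

*Proof of Theorem 3.10.* We take $n_0$ large enough that $2k\le n/2$ for $n>n_0$. Every recursive call has size at most $2k$.

**Correctness.** By induction, all solves are exact. Lemmas 3.6 and 3.8 show that each iteration supplies a true statement, provided that the earlier ones did. Hence all labels are correct, and every arm's interval contains $z_a^*$.

Each answer given to an arm removes at least the drawn node from its undecided nodes, and each round labels at least one node. So only finitely many pins are created. By Lemma 3.9, the loop can continue until none is left. At that point all clusters are empty and all constrained junctions are labeled. Thus $z^*$ satisfies the nonsingular system in line 12.

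**Expected cost of one cluster.** We use an elementary fact. Suppose that a nonincreasing integer size starts at $r\ge1$. Suppose also that, given the past, each stage removes a fixed positive fraction of it with probability at least $1/2$. Then the expected number of stages until it vanishes is $O(\log 2r)$, and the expected sum of the sizes is $O(r)$. This holds because the expected wait between successful stages is at most two.

Consider an arm with $s$ undecided nodes. With probability at least $1/2$, at least $s/4$ of their critical values are $\le\tau$ and at least $s/4$ are $\ge\tau$. Either answer then removes at least $s/4$ undecided nodes. By (3) and Lemma 3.3, this stage uses $O(s)$ steps and solves of total size $O(s)$.

A test in a cluster with $r$ constrained nodes therefore creates $O(\log2r)$ pins, and uses $O(r)$ steps and solves of total size $O(r)$, all in expectation. Discarding an arm early only lowers these costs.

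We apply the same fact to the rounds, using Lemma 3.5. Over its whole life, a cluster creates $O(\log^2k)$ pins, and uses $O(k)$ steps and solves of total size $O(k)$, again in expectation.

**Expected total cost.** An iteration of the loop causes one update, unless it labels a junction zero. In that case we clear the junction's row one entry at a time, which preserves the M-matrix property by (M2). Such iterations cause $O(m)$ updates altogether. The expected cost of the data structure is thus

$$O\big((n/k)\log^2k\,\log^4n\big)=O(n).$$

Let $f(n)$ be the supremum of the expected number of steps per node, over instances with at most $n$ nodes. Given the past, a recursive call of size $s$ has expected cost at most $s f(2k)$. Hence, for an absolute constant $C$,

$$f(n)\le C\big(1+f(2\lceil\log_2^5n\rceil)\big)\qquad(n>n_0).$$

For large $n$, two applications of $n\mapsto2\lceil\log_2^5n\rceil$ give a number below $\log_2n$. The recursion therefore has depth $O(\log^*n)$, and $f(n)=2^{O(\log^*n)}$.

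**Worst case.** For any draws, a cluster has $O(k)$ rounds and an arm has $O(k)$ stages. A cluster thus creates $O(k^2)$ pins, and uses $O(k^3)$ steps and solves of total size $O(k^3)$. The worst-case cost per node satisfies $f_{\max}(n)\le Ck^2(1+f_{\max}(2k))$. Induction gives $f_{\max}(n)=O(\log^{11}n)$.

**Memory.** A paused cluster and its arms store $O(k)$ numbers. The data structure stores $O(m\log m)=O(n)$ numbers. Each recursive call finishes before the next one starts, so the total memory is $O(n)$.

The statement about (1) follows from Lemma 3.1. ∎

## 6 Labeling a cluster

This section proves Lemma 3.5. Order the spine from $u$ on the left to $v$ on the right. Each component of $I$ minus the spine is adjacent to at most one spine node, and we say that it *hangs* from that node. The cluster is not modified during a round. The labels take effect in the reduction that follows it.

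### 6.1 The procedure

**Step 1.** Solve the components that hang from no node, and label their constrained nodes.

For a component that hangs from a spine node $j$, use the interval $[0,R]$ if $j\in I\cap S$, and $[-R,R]$ otherwise. This interval contains $z_j^*$. Solve the component at both ends of the interval, and label the constrained nodes that are not undecided.

Let $r'$ constrained nodes of $I$ remain unlabeled. If $r'=0$, the round ends. Otherwise, each remaining node $i$ has an *anchor* $\mathrm{an}(i)$ on the spine and a value $\tau_i$:

- If $i$ is off the spine, $\mathrm{an}(i)$ is the node from which its component hangs, and $\tau_i$ is its critical value.
- If $i$ is on the spine, $\mathrm{an}(i)=i$ and $\tau_i=0$.

We have $\tau_i\ge0$ whenever $\mathrm{an}(i)\in I\cap S$. The round computes at most three of the values $\tau_i$.

List the remaining nodes in the order of their anchors, by walking along the spine. Let $w$ be the anchor of a median node of this list. Let $X$, $W$ and $Y$ be the sets of remaining nodes anchored left of $w$, at $w$, and right of $w$. Then $W\neq\emptyset$ and $|X|,|Y|\le r'/2$.

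**Step 2.** Draw a node of $W$ uniformly, and let $\tau$ be its value. Solve the components hanging from $w$ with $z_w=\tau$, and make the test $(w,\tau)$.

- If the answer is *above*, label free the nodes of $W\setminus\{w\}$ with zero residual. Also label $w$ free if $w\in W$.
- If the answer is *below*, label zero the nodes of $W\setminus\{w\}$ with zero value. Also label $w$ zero if $w\in W$ and $\tau=0$.

These labels are correct by Lemma 3.2 and the definition of an answer. They cover all $i\in W$ with $\tau_i\le\tau$ in the first case, and all with $\tau_i\ge\tau$ in the second. In particular, the drawn node is labeled.

**Step 3.** Skip this step if $X$ or $Y$ is empty. Otherwise the spine has at least three nodes, so it is a path. Draw $i\in X$ and $j\in Y$ uniformly and independently, and construct the following *trajectory* $\sigma(i,j)$.

Set $z_{\mathrm{an}(i)}=\tau_i$ and $z_{\mathrm{an}(j)}=\tau_j$. Solve for the spine nodes strictly between these anchors, together with all components hanging from this closed interval of the spine.

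Then extend the interval outward at both ends. At a current end $e$, stop if $e$ is a junction. Stop also if $e\in I\cap S$ and $z_e<0$, and in this case call the end *blocked*. Otherwise, choose the value of the next spine node so that $\mu_e=0$, which balances $e$. Solve the components that hang from the new end, and continue.

Let $u'$ and $v'$ be the final ends. The *domain* of the trajectory consists of the spine nodes strictly between $u'$ and $v'$ and the components hanging from $[u',v']$. The trajectory is a state on its domain.

Call a node of $X\cup Y$ *high* if it is in the domain and has zero residual. Call it *low* if it is outside the domain or has zero value. By construction, $i$ and $j$ are in the domain and are both high and low.

Now make the tests $(u',z_{u'})$, $(w,z_w)$ and $(v',z_{v'})$. The middle test is allowed because $w$ is balanced. At a blocked end $e$, we omit the test and record *above*, since $z^*_e\ge0>z_e$.

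Two of the three answers agree. Apply Lemma 3.2 to $z^*$ and the trajectory, on the spine nodes strictly between these two nodes and the components hanging from the closed interval between them. This set contains all nodes of $X$ in the domain if $u'$ is one of the two nodes. Otherwise the two nodes are $w$ and $v'$, and it contains all nodes of $Y$ in the domain. We describe the first case, as the second is symmetric.

- If the common answer is *above*, every high node of $X$ has $\mu^*=0$. Label these nodes free.
- If it is *below*, then $u'$ is not blocked. So $u'=u$, and all of $X$ is in the domain. Every low node of $X$ then has $z^*=0$. Label these nodes zero.

The round makes at most four tests, and each node of $I$ takes part in $O(1)$ solves. Together with (3), this gives the costs stated in Lemma 3.5.

### 6.2 The number of labels

**Lemma 6.1.** *Fix $i\in X$. Any two nodes of $Y$ can be named $j$ and $j'$ in such a way that $j'$ is high in $\sigma(i,j)$ and $j$ is low in $\sigma(i,j')$. The same holds with $X$ and $Y$ exchanged.*

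*Proof.* Let $e$ be the leftmost of the right ends of the two trajectories. Choose the names so that $z=\sigma(i,j)$ and $z'=\sigma(i,j')$ satisfy $z_e\ge z'_e$.

The trajectory $z'$ ends at $e$. Indeed, one of the two does. If $z$ does, then either $e=v$, or $e$ is constrained and $z'_e\le z_e<0$. In both cases $z'$ stops at $e$ too.

Let $H$ consist of the spine nodes strictly between $\mathrm{an}(i)$ and $e$, and the components hanging from $(\mathrm{an}(i),e]$. Both trajectories are states on $H$, and they agree at $\mathrm{an}(i)$. By Lemma 3.2, $z\ge z'$ and $\mu\le\mu'$ on $H$.

Since $j'$ is in the domain of $z'$, it lies in $H$. Thus $0\le\mu_{j'}\le\mu'_{j'}=0$, and $j'$ is high in $z$. If $j$ is in the domain of $z'$, then $j\in H$ and $0\le z'_j\le z_j=0$. If it is not, it is low in $z'$ by definition. ∎

*Proof of Lemma 3.5.* Only the probability bound remains. Step 1 labels $r-r'$ nodes, so it suffices to label $r'/64$ more.

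Suppose that $|W|\ge r'/4$. With probability at least $1/2$, the value $\tau$ of Step 2 has at least a quarter of the values of $W$ on each side, counting ties on both sides. Step 2 then labels at least $r'/16$ nodes.

Suppose instead that $|W|<r'/4$, so that $|X|,|Y|>r'/4$. Fix $i\in X$. Let $Y_0$ be the set of $j\in Y$ for which fewer than $|Y|/16$ nodes of $Y$ are high in $\sigma(i,j)$. Count the ordered pairs $(j,j')\in Y_0^2$ with $j'$ high in $\sigma(i,j)$. All diagonal pairs count, and by Lemma 6.1 so does at least one ordering of every other pair. Hence

$$|Y_0|^2/2\le|Y_0|\,|Y|/16,\qquad\text{so}\qquad|Y_0|\le|Y|/8 .$$

The same argument applies to the low nodes of $Y$ and, with $j$ fixed, to the high and the low nodes of $X$. By a union bound, with probability at least $1/2$, each of $X$ and $Y$ has at least a $1/16$ fraction of high nodes and at least a $1/16$ fraction of low nodes. Step 3 then labels at least $r'/64$ nodes, whatever the answers are. ∎

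## 7 Computing certificates

This section proves Lemma 3.9.

### 7.1 A certificate always exists

Fix $j\in K$, and impose the equations $(Ay)_i=c_i$ at all proper descendants of $j$. Eliminating them from the leaves upward gives

$$(Ay-c)_j=A_{j\bar\jmath}\,y_{\bar\jmath}+\delta_jy_j-\kappa_j,$$

where $\delta_j>0$ by (M1), and the first term is absent at the root. Each proper descendant satisfies

$$y_i=(\kappa_i-A_{i\bar\imath}\,y_{\bar\imath})/\delta_i. \tag{7}$$

So the value $x=y_j$ determines a vector $y(x)$ on $K_j$.

Say that $j$ *sees* $i\in K_j$ if the path from $j$ to $i$ has no closed node other than possibly $j$. By (7), $y_i(x)$ is then a strictly increasing affine function. Each pin $(i,p)$ seen by $j$ thus has a *threshold*, the value of $x$ at which $y_i(x)=p$. Let $x_j^-$ and $x_j^+$ be the smallest and largest thresholds, with $x_j^-=+\infty$ and $x_j^+=-\infty$ if $j$ sees no pin. The *record* of $j$ consists of $\delta_j$, $\kappa_j$, $x^\pm_j$, and pins that attain $x^\pm_j$.

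Every pin is seen by the nearest closed node at or above it. Let $\rho$ be a deepest closed node that sees a pin. Then $\rho$ sees all the pins in $K_\rho$.

If $\delta_\rho x^-_\rho\le\kappa_\rho$, then $y(x_\rho^-)$ is a lower certificate for the pin that attains $x^-_\rho$. Otherwise, $\delta_\rho x^+_\rho\ge\delta_\rho x^-_\rho>\kappa_\rho$, and $y(x^+_\rho)$ is an upper certificate for the pin that attains $x^+_\rho$.

It remains to find $\rho$ and its record quickly. We explain how to maintain $x^-$. Negating $y$, $c$ and the values of the pins gives $x^+$.

### 7.2 Summaries of path segments

Partition the skeleton into heavy paths, so that any path to the root meets $O(\log m)$ of them. A subdividing node joins the heavy path of its child. We store the record of the top node of each heavy path.

For a node $j$, use (7) to eliminate its children on other heavy paths. With the nodes of its own path numbered downward, its equation becomes

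$$-\lambda_jy_{j-1}+d_jy_j-\eta_jy_{j+1}=c'_j,\qquad\lambda_j,\eta_j\ge0. \tag{8}$$

Here $j$ is closed exactly when $\lambda_j=0$, and $\eta_j=0$ at the bottom of the path. The numbers $d_j$ and $c'_j$ contain one additive term for each eliminated child, so a change in one child's record is absorbed in $O(1)$ steps.

For an eliminated child $i$ that is not closed, (7) turns $y_i\le x_i^-$ into an upper bound on $y_j$. We keep these bounds, and the values of the pins at $j$, in a heap. Let $p_j$ be its minimum, or $+\infty$ if it is empty. Every bound carries the name of the pin that it comes from.

Consider a segment $1,\dots,N$ of a heavy path, and put $s=y_0$ and $t=y_{N+1}$. By (M1), the equations (8) of the segment have an M-matrix. Their solution has the form

$$y_j=\alpha_js+\beta_jt+\gamma_j,\qquad\alpha_j,\beta_j\ge0 .$$

Call $j$ *exposed* if none of $1,\dots,j$ is closed. Elimination from the bottom shows that then $\alpha_j>0$. The conditions $y_j\le p_j$ at all exposed nodes are equivalent to $s\le E(t)$, where

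$$E(t)=\min_{j\text{ exposed}}\frac{p_j-\gamma_j-\beta_jt}{\alpha_j}. \tag{9}$$

The function $E$ is concave, nonincreasing and piecewise linear with at most $N$ pieces, or it is identically $+\infty$.

The slopes in (9) are ordered along the path. Indeed, let $j<j'$ be exposed. Solving the equations below $j$ gives $y_{j'}=\alpha'y_j+\beta't+\gamma'$ with $\alpha'>0$ and $\beta'\ge0$. Therefore

$$\frac{\beta_{j'}}{\alpha_{j'}}=\frac{\alpha'\beta_j+\beta'}{\alpha'\alpha_j}\ge\frac{\beta_j}{\alpha_j}. \tag{10}$$

The *summary* of the segment consists of the formulas for $y_1$ and $y_N$, a flag that tells whether it has a closed node, and the graph of $E$.

We keep the pieces of this graph, with their endpoints and pins, in a balanced search tree. Each tree node holds an invertible affine map of the plane, which applies to its whole subtree and is passed to its children when needed. Nodes are copied instead of being overwritten, so older graphs remain available. Transforming a whole graph takes $O(1)$ steps. Searching, splitting and concatenating take $O(\log m)$ steps.

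**Lemma 7.1.** *The summaries of two consecutive segments can be merged into the summary of their union in $O(\log^2m)$ steps.*

*Proof.* Let $j$ be the last node of the upper segment. Let $E_1$ and $E_2$ be the functions (9) of the upper and lower segments, and let $s,t$ be the boundary values of the union. The stored formulas give a nonsingular $2\times2$ system for $y_j$ and $y_{j+1}$. Solving it expresses these two values, and then those of the first and last nodes, in terms of $s$ and $t$. In what follows, a function that is identically $+\infty$ is simply omitted.

The upper segment imposes $s\le E_1(y_{j+1})$, where $y_{j+1}=\alpha s+\beta t+\gamma$ with $\alpha,\beta\ge0$. Since $s-E_1(\alpha s+\beta t+\gamma)$ increases in $s$ with slope at least one, this condition has the form $s\le\hat E_1(t)$.

- If $\beta>0$, the graph of $\hat E_1$ is the image of the graph of $E_1$ under the inverse of the affine bijection $(s,t)\mapsto(s,y_{j+1})$. The order of the pieces is preserved, because $t=(y_{j+1}-\alpha E_1(y_{j+1})-\gamma)/\beta$ increases with $y_{j+1}$.
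- If $\beta=0$, then $\hat E_1$ is constant, and one search in $E_1$ finds its value.

If the upper segment has a closed node, no node of the lower segment is exposed in the union, and $E=\hat E_1$. Otherwise $j$ is exposed, so $y_j$ has a positive coefficient of $s$. The affine bijection $(s,t)\mapsto(y_j,t)$ then turns the condition $y_j\le E_2(t)$ into $s\le\hat E_2(t)$, and $E=\min\{\hat E_1,\hat E_2\}$.

By (10), $\hat E_1-\hat E_2$ is nondecreasing. So $E$ consists of an initial part of $\hat E_1$ followed by a final part of $\hat E_2$, either of which may be empty. We locate the transition by a binary search in each graph, evaluating the other function at every breakpoint that we visit. This takes $O(\log^2m)$ steps. Two splits and a concatenation then produce $E$. ∎

### 7.3 Updates and queries

*Proof of Lemma 3.9.* Existence was shown in Section 7.1. We keep each heavy path in the leaves of a balanced binary tree, and store the summary of the segment under each tree node.

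To obtain the record of any node $j$, merge the $O(\log m)$ stored segments that cover its heavy path strictly below $j$. Since $\eta=0$ at the bottom, the resulting $E$ is a constant, and $y_{j+1}$ is an affine function of $y_j$. Substitution in (8) gives $\delta_j$ and $\kappa_j$, and $x_j^-=\min\{p_j,E\}$. If $j$ is the bottom node, its record is read directly from (8) and $p_j$. A record thus costs $O(\log^3m)$ steps.

An update touches $O(1)$ nodes, among which we count the neighbors of an inserted or deleted node. We process the $O(\log m)$ heavy paths at or above them, from the bottom up. On each, we recompute $O(\log m)$ summaries, including those affected by rebalancing. We then recompute the record of the top node, and pass it to that node's parent. This takes $O(\log^4m)$ steps in total.

To find $\rho$, we keep the closed nodes that see a pin in a heap ordered by depth. A subdividing node is given the average of the skeleton depths of its two neighbors. An update can change membership in this heap only for the touched nodes and their nearest closed proper ancestors. The flags locate these ancestors in $O(\log^2m)$ steps, and a node's record tells whether it sees a pin. A query reads $\rho$ from the heap, computes its record, and applies Section 7.1.

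The initial construction needs $O(m)$ merges and records. At each of the $O(\log m)$ levels of the balanced trees, the stored graphs have $O(m)$ pieces altogether. If unused copies are released by reference counting, the memory is therefore $O(m\log m)$. The cost of releasing a copy is charged to its creation. ∎

## 8 Proofs

*Proof of Lemma 3.1.* In the version with $\mathbf 1^\top M=1$, call the root $0$. The constraint says that $F_0=1$, so the root's term in the objective is constant, and we may set $\hat F_0=1$ without changing the minimizer. In the version with $\mathbf 1^\top M\le1$, add a node $0$ as the parent of all roots, with $F_0=\hat F_0=1$.

With $\omega_i=D_{ii}^2$, both versions become

$$\min_F\ \tfrac12\sum_{i\ne0}\omega_i(F_i-\hat F_i)^2\quad\text{subject to } M_i:=F_i-\sum_{j:\,\bar\jmath=i}F_j\ge0\ \text{ for all } i,\text{ including } 0 .$$

This problem is feasible and strictly convex, with linear constraints. So its minimizer $F$ has multipliers $z\ge0$ with $z_iM_i=0$ and

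$$F_i=\hat F_i+(z_i-z_{\bar\imath})/\omega_i\qquad(i\ne0). \tag{11}$$

Let $\hat M_i=\hat F_i-\sum_{j:\bar\jmath=i}\hat F_j$. Let $L$ be the Laplacian of the tree with weight $1/\omega_i$ on the edge from $i$ to $\bar\imath$. Then (11) gives $M=\hat M+Lz$.

The matrix $L$ is singular, but we can identify one multiplier that vanishes. Let $N_i$ and $\Phi_i$ be the sums of $\omega_j\hat F_j$ and of $\omega_jF_j$, respectively, over the nodes $j\neq0$ on the path from $0$ to $i$. Summing (11) along this path gives $z_i=z_0+\Phi_i-N_i$.

Choose $i$ to maximize $N_i$. Let $a$ be the last node on the path from $0$ to $i$ with $F_a>0$, which exists because $F_0=1$. Since $F\ge0$, we have $\Phi_i=\Phi_a$. Since $F_a$ is the sum of $M$ over the subtree of $a$, this subtree contains a node $j$ with $M_j>0$, and hence with $z_j=0$. Now $\Phi_j\ge\Phi_a=\Phi_i$ and $N_j\le N_i$, so $z_i\le z_j=0$.

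Delete row and column $i$ from $L$ to get $Q$, and delete entry $i$ from $-\hat M$ to get $b$. The matrix $Q$ is positive definite, its off-diagonal entries are nonpositive, and its graph is a forest. With all nodes constrained, the remaining entries of $z$ balance all nodes, so they are the unique solution of (2). From this solution, (11) recovers $F$, and then $M$, in $O(q)$ steps. ∎

*Proof of Lemma 3.2.* Let $P\subseteq I$ contain all unconstrained nodes of $I$. Imposing $\mu=0$ on $P$ and $z=0$ on $I\setminus P$ defines an affine function of the boundary values. It equals the state on a closed polyhedron of boundary values, and these finitely many polyhedra cover the space. This proves the first claim.

For the second, let $d=z-z'$. If $i\in I$ and $d_i>0$, then $i$ is unconstrained or $z_i>0$, so $\mu_i=0\le\mu'_i$. Thus $(Qd)_i\le0$. The boundary terms of $(Qd)_i$ are nonnegative, so $(Q_{II}d_I)_i\le0$ as well. By (M3), $d\le0$ on $I$.

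If $\mu'_i=0$, then $\mu_i\ge\mu_i'$ is immediate. If $\mu'_i>0$, then $z'_i=0$, hence $z_i=0$, and $\mu_i-\mu'_i=\sum_{j\ne i}Q_{ij}d_j\ge0$. ∎

*Proof of Lemma 3.3.* We have $z_i(\ell)=0<z_i(h)$. By Lemma 3.2, there is a largest $\tau\in[\ell,h)$ with $z_i(\tau)=0$, and $z_i(x)=0$ for all $x\le\tau$. For $x>\tau$ we have $z_i(x)>0$, and so $\mu_i(x)=0$. By continuity, $\mu_i(\tau)=0$, which also shows that $\tau>\ell$. Put $\tau_i=\tau$.

Since $z_i$ depends on $x$, there is a path $i=j_0,j_1,\dots,j_N=a$ whose nodes other than $a$ are in $I$. We claim that $\mu_{j_s}(\tau)=0$ for all $s<N$. This is known for $s=0$.

Let $0<s<N$ and $x>\tau$. The component of $I\setminus\{j_s\}$ that contains $i$ has $j_s$ as its only boundary node with a varying value. Since $z_i(x)>z_i(\tau)$, we must have $z_{j_s}(x)>z_{j_s}(\tau)$. So $j_s$ is unconstrained or $z_{j_s}(x)>0$, and in either case $\mu_{j_s}(x)=0$. Letting $x$ decrease to $\tau$ proves the claim.

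We can now reconstruct $z(\tau)$ along the path, starting from $z_{j_0}=0$. Each component of $I$ minus the path is adjacent to at most one node of the path. Once $z_{j_0},\dots,z_{j_s}$ are known, we solve the components adjacent to $j_s$. The equation $\mu_{j_s}=0$ then has the single unknown $z_{j_{s+1}}$, with a nonzero coefficient. The last value obtained is $z_a=\tau$. The components that we solve are disjoint, which gives the stated cost. ∎

*Proof of Lemma 3.4.* For this construction only, add edges that turn the forest into a rooted tree. Visit the nodes from the leaves upward. Mark a node if it forms a set of more than $k$ nodes together with the unmarked components directly below it. This marks at most $n/k$ nodes. Mark also the root, and then all lowest common ancestors of marked nodes. The $O(1+n/k)$ marked nodes are junctions.

Each unmarked component has at most $k$ nodes, and is adjacent to one junction above it. It is adjacent to at most one junction below it, since two would have their lowest common ancestor inside the component. Join each junction other than the root to its nearest junction ancestor. The cluster of this edge is the component between the two, or is empty if they are adjacent.

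For each junction $u$, pack the remaining components directly below $u$ into groups of at most $2k$ nodes, so that all groups but at most one have at least $k$ nodes. There are $O(1+n/k)$ groups in total. For each group, add an isolated unconstrained junction $v$ with $Q_{vv}=1$ and $b_v=0$, and make the group the cluster of a new skeleton edge $uv$. ∎

*Proof of Lemma 3.6.* Consider one arm. On the affine piece given by a set $P$ as in the proof of Lemma 3.2, the Jacobian of $J$ is $-G^P$, where

$$G^P=Q_{BP}(Q_{PP})^{-1}Q_{PB}.$$

By (M2), $0\le G^P\le G$. Since $J$ is continuous and piecewise affine, the difference quotients of $-J$ lie between $0$ and $G_a$ in the first argument, and between $0$ and $G_w$ in the second. For a settled arm, $g$ is column $a$ of $G^P$, where $P$ consists of the nodes of the arm that were not labeled zero in the copy. Hence $0\le g\le G_a$.

Moving from $(\tau,p)$ to $(z_a^*,p)$, and then to $(z^*_a,z^*_w)$, we obtain from (4)

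$$J(z_a^*,z_w^*)=\hat J(z^*_a,z^*_w)+\varepsilon'(z^*_a-\tau)+\varepsilon''(z^*_w-p),\qquad0\le\varepsilon'\le G_a,\quad0\le\varepsilon''\le G_w. \tag{12}$$

For a settled arm, the same identity holds without the term in $\varepsilon'$, because $z^*_a\in[\ell,h]$. Extend these vectors by zeros to $K$. Assign $\varepsilon'$ to the pin $(a,\tau)$, and assign to the pin $(w,p)$ the sum of the vectors $\varepsilon''$ of its arms. Assign the zero vector to the pins of the junctions.

Suppose first that no junction is labeled zero. The arms partition the nodes outside $K$, no edge joins two arms, and $z^*$ is a state on each arm. Hence

$$\mu^*_K=Q_{KK}z_K^*-b_K+\sum_{\text{arms}} J(z^*_a,z_w^*),$$

and (5) and (12) give (6) with $\nu=\mu^*_K$.

Each arm contributes to $A$ a block that is at least $-G$, and contributes to $\tilde A$ a block that is at most $0$. So

$$Q_{KK}-\sum_{\text{arms}}G\ \le\ A\ \le\ \tilde A\ \le\ Q_{KK}.$$

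The leftmost matrix is the Schur complement of $Q$ on $K$, which is an M-matrix. The rightmost has nonpositive off-diagonal entries. By (M2), $A$ and $\tilde A$ are M-matrices.

For each junction $u$ labeled zero, set entry $u$ of $\nu$ and of every $\varepsilon_\pi$ to zero. Row $u$ of (6) then reads $Q_{uu}z^*_u=0$, which is true. Row $u$ of both $A$ and $\tilde A$ has $Q_{uu}$ on the diagonal and zeros elsewhere. It still dominates row $u$ of the Schur complement, so (M2) applies as before.

Finally, suppose that $\nu_i>0$. Then $\mu_i^*>0$, so $i$ is constrained and $z^*_i=0$. Moreover, $i$ is not a labeled junction. It is therefore an unlabeled junction, which carries the pin $(i,0)$, or a constrained test node inside a cluster, which carries a pin with $p\ge0$. ∎

*Proof of Lemma 3.8.* Since $\rho$ is closed, $A$ vanishes in the rows of $K_\rho$ and the columns outside $K_\rho$. We have $\varepsilon_\pi\ge0$, and $\tilde A$ has nonpositive off-diagonal entries. Hence $\varepsilon_\pi$ vanishes on $K_\rho$ for every pin outside $K_\rho$. We may therefore restrict (6), and all matrices and vectors, to $K_\rho$. With $d=z^*-y$, we get

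$$\tilde Ad=\nu+(c-Ay)+\sum_{\pi\text{ in }K_\rho}\varepsilon_\pi\,(p_\pi-y_{i_\pi}). \tag{13}$$

For a lower certificate, (13) gives $\tilde Ad\ge\nu\ge0$. Thus $d\ge0$, and $z_i^*\ge y_i=p$. Suppose that $p\ge0$ and $\nu_i>0$. Then $z_i^*=0$, which forces $d_i=0$. Hence $(\tilde Ad)_i=\sum_{j\ne i}\tilde A_{ij}d_j\le0<\nu_i$, a contradiction.

For an upper certificate, (13) gives $\tilde Ad\le\nu$. If $\nu_j>0$, then $z^*_j=0$ and $j$ carries a pin of nonnegative value, so $y_j\ge0$ and $d_j\le0$. Thus $(\tilde Ad)_j\le0$ whenever $d_j>0$. By (M3), $d\le0$, and so $z^*_i\le y_i=p$. ∎
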